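# A NOTE ON THE ORACLE INEQUALITY FOR PENALIZED MINIMUM DISTANCE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the $L^1$ oracle inequality of Bunea and Wegkamp for penalized minimum distance regression. The estimate and its penalty are unchanged. The proof needs neither symmetry nor fourth moments of the errors, and it improves the constants in their theorem.

## 1. INTRODUCTION

The minimum distance method of Yatracos (1985) compares two candidate densities on the set where one exceeds the other. It leads to $L^1$ oracle inequalities with leading constant 3, and is treated at length in Devroye and Lugosi (2001). Hengartner and Wegkamp (2001) carried the method over to regression. Bunea and Wegkamp (2003) then added a penalized rule for choosing among nested models, and proved an oracle inequality for the selected estimate when the errors are symmetric with a finite fourth moment.

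More recently, Baraud and Maillard (2025) studied a closely related unpenalized estimate over a single class. Their risk bounds, expressed through VC dimensions, require no symmetry and only moments of order $p\in[1,2]$. They do not concern the selection rule considered here, for which I know of no proof other than the original one.

That proof controls a random remainder for each model. On an event where the empirical second moment of the errors is moderate, it introduces random signs, applies Hoeffding's inequality conditionally, treats smaller and larger competing models separately, and integrates the resulting tail bound. Off this event it uses a second moment bound of order one. The complement must therefore have probability $O(1/n)$, which is why a fourth moment is assumed.

The present proof rests on the observation that a single remainder serves for all models, and that its *variance* is at most $\sigma^2/n$. It is then enough to bound its mean on an event of probability $3/4$. Markov's inequality supplies the event, and one exponential moment bounds the mean. No symmetrization, tail bound or tail integration is needed.

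Section 2 describes the estimate, states the result and credits the ingredients. Section 3 contains the proofs, which use none of the cited results.

## 2. THE PENALIZED MINIMUM DISTANCE ESTIMATE

**Preliminaries.** The observations are
$$Y_i=g_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with fixed design points $x_i\in\mathbb R^d$ and independent errors such that
$$\mathbb E\varepsilon_i=0,\qquad \frac1n\sum_{i=1}^n\mathbb E\varepsilon_i^2\le\sigma^2. \tag{2.1}$$
This includes the setting of Bunea and Wegkamp (2003), where $\max_i\mathbb E\varepsilon_i^2\le\sigma^2$.

Identify a function with the vector of its values at the design points, and write
$$\langle u,v\rangle=\frac1n\sum_{i=1}^nu_iv_i,\qquad \|u\|_n=\frac1n\sum_{i=1}^n|u_i|.$$
The sign function acts coordinatewise, with $\operatorname{sgn}0=0$. A candidate $g$ is compared with a competitor $f$ through
$$D(g,f)=\bigl|\langle Y-g,\operatorname{sgn}(g-f)\rangle\bigr|.$$

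**Model selection.** Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be nonempty classes of functions, and put
$$\mathcal A_k=\{\operatorname{sgn}(f-g):f,g\in\mathcal G_k\},\qquad \mathcal S_k=\operatorname{Card}(\mathcal A_k),\qquad \operatorname{pen}(k)=\frac{2\sigma}{\sqrt n}\sqrt{\log\mathcal S_k+2\log k}.$$
Thus $\mathcal S_k$ is the shatter coefficient $\mathcal S(x_1^n,\mathcal G_k)$ of Bunea and Wegkamp. (They display the sign vectors as elements of $\{-1,1\}^n$, but their union bound runs over all of them, including those with zero entries.) Their procedure is the following.

**Step 1.** For each $k$, let $\widehat g_k$ minimize $\sup_{f\in\mathcal G_k}D(g,f)$ over $g\in\mathcal G_k$.

**Step 2.** Let $\widehat k$ minimize
$$T(m)=\sup_{k\ge1}\bigl\{D(\widehat g_m,\widehat g_k)-\operatorname{pen}(k)\bigr\}+\operatorname{pen}(m)$$
over $m\ge1$, and put $\widehat g=\widehat g_{\widehat k}$.

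As in their paper, the minimizers are taken to exist and to be measurable. Their main result reads as follows.

**Theorem 2.1** (Bunea and Wegkamp, 2003, Theorem 2.2). *If the errors are symmetric with finite fourth moment $\tau_4$, then*
$$\mathbb E\|\widehat g-g_0\|_n\le3\inf_k\bigl\{\mathbb E\|\widehat g_k-g_0\|_n+3\operatorname{pen}(k)\bigr\}+4\sqrt{\frac{3\sigma^2}{n}}+r_n .$$

The term $r_n$ is printed as $2\sqrt{(\tau_4-\sigma^2)/\sigma^2}$ in their statement and as $2\sqrt{(\tau_4-\sigma^4)/(n\sigma^2)}$ at the end of their proof. The difference does not matter here, because the term can be dropped.

**Theorem 2.2.** *For any independent errors satisfying (2.1),*
$$\mathbb E\|\widehat g-g_0\|_n\le\inf_k\bigl\{3\,\mathbb E\|\widehat g_k-g_0\|_n+4\operatorname{pen}(k)\bigr\}+\frac{6\sigma}{\sqrt n}.$$

Since $4\le9$ and $6\le4\sqrt3$, this implies Theorem 2.1 for any $r_n\ge0$. The bound in terms of approximation errors, for which Bunea and Wegkamp appeal to a theorem of Hengartner and Wegkamp (2001), comes out of the same argument.

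**Corollary 2.3.** *Under the same assumptions,*
$$\mathbb E\|\widehat g-g_0\|_n\le\inf_k\Bigl\{9\inf_{g\in\mathcal G_k}\|g-g_0\|_n+10\operatorname{pen}(k)\Bigr\}+\frac{24\sigma}{\sqrt n}.$$

**Remark.** Lemma 3.1 below is the comparison argument of Yatracos in the penalized form due to Bunea and Wegkamp, rearranged so that the remainder does not depend on the model. Their version of the lemma, and the last display of their proof, show the penalty with coefficient 3. The computation given there yields 4, which is still within the coefficient 9 of their theorem.

**Remark.** The simplification lies in Lemma 3.2, whose separate ingredients are known. The weights $k^{-2}$ and the use of an event on which $\sum_i\varepsilon_i^2$ is bounded come from the original proof. The variance bound (3.3) is a special case of the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). The calculus inequality (3.4), and its use for sums of non-symmetric variables, are taken from Delyon (2009). Bounding a penalized maximum by exponentials with a separate parameter for each term is also a known device; see the multi-scale maximal inequality of Foster, Kale, Mohri and Sridharan (2017).

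## 3. PROOFS

The errors enter only through the random variable
$$\Delta=\sup_{k\ge1}\,\max_{s\in\mathcal A_k}\bigl\{\langle\varepsilon,s\rangle-\operatorname{pen}(k)\bigr\}.$$

**Lemma 3.1.** *For every $m\ge1$,*
$$\|\widehat g-g_0\|_n\le3\|\widehat g_m-g_0\|_n+4\operatorname{pen}(m)+2\Delta .$$

*Proof.* Let $f,g\in\mathcal G_k$ and $s=\operatorname{sgn}(g-f)$. Both $s$ and $-s$ belong to $\mathcal A_k$, and
$$\|g-f\|_n=\langle Y-f,s\rangle-\langle Y-g,s\rangle\le D(f,g)+D(g,f), \tag{3.1}$$
$$D(g,f)\le\|g-g_0\|_n+|\langle\varepsilon,s\rangle|\le\|g-g_0\|_n+\operatorname{pen}(k)+\Delta. \tag{3.2}$$
The estimates $\widehat g_m$ and $\widehat g_k$ both lie in $\mathcal G_{\max(m,k)}$, whose penalty is at most $\operatorname{pen}(m)+\operatorname{pen}(k)$. Hence (3.2) gives
$$T(m)\le\|\widehat g_m-g_0\|_n+2\operatorname{pen}(m)+\Delta .$$
Now take the term $k=m$ in $T(\widehat k)$ and the term $k=\widehat k$ in $T(m)$. The penalties cancel in their sum, so (3.1) gives
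$$\|\widehat g-\widehat g_m\|_n\le T(\widehat k)+T(m)\le2T(m).$$
The triangle inequality finishes the proof. $\square$

**Lemma 3.2.** $\mathbb E\Delta\le3\sigma/\sqrt n$.

*Proof.* If $\sigma=0$, then $\Delta=0$ almost surely. Otherwise put $\xi_i=\varepsilon_i/(\sigma\sqrt n)$ and $b_k=\sqrt{\log(k^2\mathcal S_k)}$. Then $\sum_i\mathbb E\xi_i^2\le1$, and the claim is that $\mathbb EW\le3$, where
$$W=\frac{\sqrt n}{\sigma}\Delta=\sup_{k\ge1}\,\max_{s\in\mathcal A_k}\,(\xi\cdot s-2b_k),\qquad \xi\cdot s=\sum_{i=1}^n\xi_is_i .$$
By Markov's inequality, the event $B=\{\sum_i\xi_i^2\le4\}$ has probability at least $3/4$.

*The variance of $W$.* As $|s_i|\le1$, $W$ is finite and 1-Lipschitz in each $\xi_i$, hence square integrable. By independence, $M_i=\mathbb E(W\mid\xi_1,\dots,\xi_i)$ is also 1-Lipschitz in $\xi_i$. Any 1-Lipschitz function $h$ satisfies $\operatorname{Var}h(\xi_i)\le\mathbb E(h(\xi_i)-h(0))^2\le\mathbb E\xi_i^2$. Apply this with $\xi_1,\dots,\xi_{i-1}$ held fixed. Since martingale increments are orthogonal,
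$$\operatorname{Var}W=\sum_{i=1}^n\mathbb E(M_i-M_{i-1})^2\le\sum_{i=1}^n\mathbb E\xi_i^2\le1. \tag{3.3}$$

*The mean of $W$ on $B$.* Let $q(t)=1+t+t^2/3$, which is positive. Then
$$e^t\le e^{t^2/6}q(t),\qquad t\in\mathbb R, \tag{3.4}$$
because $\log q(t)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9q(t))$. Multiply (3.4) over $t=\lambda s_i\xi_i$, $i=1,\dots,n$. As the $\xi_i$ are independent and centered, every sign vector $s$ and every $\lambda$ satisfy
$$\mathbb E\bigl[e^{\lambda\xi\cdot s}I_B\bigr]\le e^{2\lambda^2/3}\prod_{i=1}^n\Bigl(1+\frac{\lambda^2}{3}\mathbb E\xi_i^2\Bigr)\le e^{\lambda^2}.$$
Next, $z\le e^{\lambda z-1}$ for all real $z$ and all $\lambda\ge1$. Use this on each term of $W$ with $\lambda_k=1+b_k$, for which $\lambda_k^2-2\lambda_kb_k-1=-b_k^2$. This gives
$$\mathbb E[WI_B]\le\sum_{k\ge1}\sum_{s\in\mathcal A_k}\mathbb E\bigl[e^{\lambda_k(\xi\cdot s-2b_k)-1}I_B\bigr]\le\sum_{k\ge1}\mathcal S_ke^{-b_k^2}=\frac{\pi^2}{6}. \tag{3.5}$$

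Finally, $\operatorname{Var}I_B\le1/4$, so (3.3), (3.5) and the Cauchy–Schwarz inequality yield
$$\mathbb P(B)\,\mathbb EW=\mathbb E[WI_B]-\operatorname{Cov}(W,I_B)\le\frac{\pi^2}{6}+\frac12<\frac94 .$$
Since $\mathbb P(B)\ge3/4$, it follows that $\mathbb EW\le3$. $\square$

*Proof of Theorem 2.2.* Take expectations in Lemma 3.1, apply Lemma 3.2, and take the infimum over $m$. $\square$

*Proof of Corollary 2.3.* For $g\in\mathcal G_k$, inequality (3.1), Step 1 and inequality (3.2) give
$$\|\widehat g_k-g\|_n\le2\sup_{f\in\mathcal G_k}D(g,f)\le2\|g-g_0\|_n+2\operatorname{pen}(k)+2\Delta .$$
By the triangle inequality and Lemma 3.2,
$$\mathbb E\|\widehat g_k-g_0\|_n\le3\inf_{g\in\mathcal G_k}\|g-g_0\|_n+2\operatorname{pen}(k)+\frac{6\sigma}{\sqrt n}.$$
Substitute this in Theorem 2.2. $\square$

## REFERENCES

1. Y. Baraud and G. Maillard (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. *Preprint*, arXiv:2506.00852.
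2. F. Bunea and M. Wegkamp (2003). A note on penalized minimum distance estimation in nonparametric regression. Version dated March 4, 2003.
3. B. Delyon (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 752–779.
4. L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. New York: Springer.
5. B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics*, 9, 586–596.
6. D. J. Foster, S. Kale, M. Mohri and K. Sridharan (2017). Parameter-free online learning via model selection. *Advances in Neural Information Processing Systems*, 30. arXiv:1801.00101.
7. N. Hengartner and M. Wegkamp (2001). Estimation and selection procedures in regression: an $L_1$ approach. *Canadian Journal of Statistics*, 29, 621–632.
8. J. M. Steele (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14, 753–758.
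9. Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 768–774.
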